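\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\calA{\mathcal{A}}
\def\calI{\mathcal{I}}
\def\calR{\mathcal{R}}
\def\calX{\mathcal{X}}
\def\calY{\mathcal{Y}}
\def\LP{\mathrm{LP}}
\def\CYC{\mathrm{CYC}}
\def\pre{\mathsf{pre}}
\def\post{\mathsf{post}}
\def\myparagraph#1{\medskip\noindent{\bf #1~~}}

\title{\Large\bf How many clusters does MAP-MRF tightening need?\\
Sharp worst-case bounds for Singleton Arc Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the size of the LP relaxations produced by cluster-based tightening for MAP-MRF
inference. On a graph with $n$ nodes and $m$ edges, the Singleton Arc Consistency (SAC) method of
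Lev-Ran, Arkhipov and Kolmogorov can derive up to $mn$ triplets from the input edges. We construct
three-label instances on the square grid that these $O(n^2)$ triplets solve exactly, while every
family of clusters that raises the lower bound at all has $\Omega(n^2)$ table entries. The result is
unconditional and allows clusters of any arity. With two labels on a planar graph, in contrast,
$O(n\log n)$ triplets chosen according to the costs always give the bound of all triplets.
We prove two sharp extensions. For fixed $k\ge3$ and a fixed number $L\ge3$ of labels, matching the
bound of all $k$-node clusters takes $\Theta(n^{k-1})$ table entries in the worst case. For
$n\le m\le n^2$ and any $L\ge3$, instances solved by the SAC triplets of the input edges need
$\Theta(\min\{mn,n^2L^2\})$ triplets in the worst case.
\end{abstract}

\section{Introduction}
We consider LP relaxations of the discrete optimization problem
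\begin{equation}\label{eq:f}
\min_{x\in\calX} f[\theta](x),\qquad
f[\theta](x)=\sum_{v\in V}\theta_v(x_v)+\sum_{\{u,v\}\in E}\theta_{uv}(x_u,x_v).
\end{equation}
Here $G=(V,E)$ is a graph with $n$ nodes and $m$ edges, node $v$ has a set $\calX_v$ of at most $L$
labels, $\calX=\prod_v\calX_v$, and the costs are real numbers. The problem goes by the names
{\em MAP-MRF inference} and {\em Weighted CSP}. Square grids are a case of particular interest because
of their role in image analysis.

\myparagraph{The size of a tightened relaxation}
Cluster-based tightening~\cite{SMG08} strengthens the standard relaxation of~\eqref{eq:f} by
introducing joint distributions on selected sets of nodes. Each selected set adds a table that the
solver must store and update, so the method relies on a small number of clusters being enough.
Sontag, Choe and Li~\cite{SCL12} select clusters along frustrated cycles. Lev-Ran, Arkhipov and
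Kolmogorov~\cite{LAK26} recently proposed to select them by {\em Singleton Arc Consistency} (SAC), and
proved that SAC makes progress whenever a frustrated cycle exists.

Their method fixes the label of a node $r$ and propagates. If this gives a contradiction, it forms the
triplet $\{r,u,v\}$ for each edge $\{u,v\}$ used in the derivation. Over all $r$ there can be about
$mn$ such triplets, which is quadratic even on a grid. One may hope to reduce this number by finding
shorter derivations, by sharing triplets between different nodes $r$, or by using a few larger
clusters. We determine how much such improvements can achieve in the worst case. Informally, our
results are as follows.
\begin{enumerate}
\item[(1)] There are three-label grid instances that the SAC triplets solve exactly, and on which no
family of clusters with $o(n^2)$ table entries improves the bound at all. If $h-1$ nodes are fixed at a
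time, for a constant $h\ge2$, the corresponding threshold is $\Theta(n^h)$.
\item[(2)] For $n\le m\le n^2$ and $L\ge3$, an instance solved by the SAC triplets of its edges needs
$\Theta(\min\{mn,n^2L^2\})$ triplets in the worst case.
\item[(3)] On planar graphs, $O(L^2n\log n)$ triplets chosen according to the costs match the bound
given by all cycles of $G$. For $L=2$ they match the bound of all triplets. Hence the quadratic bound
in~(1) needs three labels.
\end{enumerate}
Precise statements appear in Sections~\ref{sec:grid}--\ref{sec:upper}. The lower bounds concern the
relaxation itself, so they hold however much time is spent on choosing the clusters.

\myparagraph{Other related work}
The closest results that we know come from proof complexity. Atserias, Lauria and
Nordstr\"om~\cite{ALN16} constructed formulas that have resolution refutations of width $w$ but need
Sherali--Adams refutations of size $n^{\Omega(w)}$. They count monomials rather than full tables, which
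is a more permissive model than ours, and they determine the exponent up to a constant factor.
Berkholz~\cite{Ber14} proved that $k$-consistency can need $\Omega(n^{k-1}L^{k-1})$ nested propagation
steps. That bound is sharp, but it does not address LP reasoning or clusters with more than $k$ nodes.
We obtain the exact order for LP relaxations with clusters of unrestricted arity. We are not aware of
an earlier superlinear bound of this kind for instances solvable by triplets.

On the positive side, Nguyen, Minoux and Nguyen~\cite{NMN17} showed that $O(mn)$ triangle inequalities
describe the cycle relaxation of MAX-CUT. Dlask, Werner and de Givry~\cite{DWG23} use SAC without
storing high-order terms, at the price of changing the objective function. Our lower bounds quantify
the memory needed if the objective is preserved by adding clusters.

Several ingredients of our proofs are known. Hiding a small contradiction at a location chosen by
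other variables is the idea of {\em relativization}~\cite{DR03,ALN16}. Our small contradiction is a
parity system of Tseitin~\cite{Tse68}, whose use against convex relaxations goes back to
Grigoriev~\cite{Gri01}. The reduction to three labels is modeled on the addition and crossing gadgets of
Pr\r{u}\v{s}a and Werner~\cite{PW15}. The new ingredient is a way of addressing locations by lines in the
plane. It packs $\Omega(n^h)$ copies of the contradiction into an $n$-node grid so that a cluster of
bounded size helps with only a bounded number of them.

\section{Background}\label{sec:background}

\subsection{Cluster relaxations}
Let $\calA$ be a family of subsets of $V$, called {\em clusters}. The nodes, edges and clusters are the
{\em factors}. A {\em feasible solution} $\mu$ assigns to every factor $\alpha$ a probability
distribution $\mu_\alpha$ on $\calX_\alpha=\prod_{v\in\alpha}\calX_v$, such that any two distributions
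$\mu_\alpha,\mu_\beta$ have the same marginal on $\alpha\cap\beta$. We write
\[
\LP(\calA)=\min_\mu\ \sum_{\alpha\in V\cup E}\ \sum_{x_\alpha}\theta_\alpha(x_\alpha)\mu_\alpha(x_\alpha).
\]
This is a lower bound on~\eqref{eq:f}, and $\calA$ is {\em exact} if the two values coincide. When
$\calA$ consists of triplets, this is the relaxation used in~\cite{LAK26}. Other choices of
marginalization constraints between the factors~\cite{Wer10} give the same or a weaker bound, so our
lower bounds cover them too.

We define the {\em size} of $\calA$ as
\[
\|\calA\|=\sum_{\alpha\in\calA}2^{|\alpha|}.
\]
If every node has at least two labels, the clusters have at least $\|\calA\|$ table entries. This
remains true for clusters with coarse partitions of the labels~\cite{SGJ08}, once nodes with a trivial
partition are removed from the cluster. For bounded arity and bounded $L$, the size, the number of table
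entries and the number of clusters agree up to constant factors.

\subsection{CSPs and SAC tightening}
A 2-CSP $\calY$ on $G$ consists of sets $\calY_v\subseteq\calX_v$ for the nodes and
$\calY_{uv}\subseteq\calX_u\times\calX_v$ for the edges. It is {\em non-empty} if all these sets are
non-empty. It is {\em arc-consistent} if the two projections of each $\calY_{uv}$ equal $\calY_u$ and
$\calY_v$. The supports of a feasible solution form a non-empty arc-consistent 2-CSP.

The {\em singleton test}~\cite{DB97} of a label $s\in\calY_r$ sets $\calY_r=\{s\}$ and then repeatedly
deletes a label $a_i$ of a node $v_i$ that has no compatible label left at a neighbor $u_i$. The test
{\em fails} if some node loses all its labels. Equivalently, $\calY$ contains no non-empty
arc-consistent 2-CSP in which the domain of $r$ is $\{s\}$. For a failed test, Algorithm~1
of~\cite{LAK26} forms the triplets $\{r,u_i,v_i\}$. It groups them by $r$ and returns a greedily chosen
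collection of disjoint groups.

For $h\ge2$ define
\[
\calR_h=\{R\cup\{u,v\}\;:\;R\subseteq V,\ |R|\le h-1,\ \{u,v\}\in E\}.
\]
The family $\calR_2$ has at most $mn$ triplets and contains all those that SAC can derive from the input
edges. The family $\calR_h$ plays the same role for tests that fix $h-1$ nodes.

By {\em idealized SAC tightening} we mean the following version of the procedure in~\cite{LAK26}. In
each round the current LP is solved exactly, with a strictly complementary primal--dual pair (one always
exists~\cite{GT56}). Algorithm~1 is then run with unbounded depth and a sufficiently small tolerance
$\varepsilon$. Under these conventions its 2-CSP is the support, on nodes and pairs, of an optimal
primal solution. The procedure stops when a round gives no new triplet. This idealization is used only
to say that the method solves our instances. The lower bounds do not depend on it.

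\section{SAC tightening on grids}\label{sec:grid}
In this section we state the main result and describe its construction. All proofs are deferred to the
appendix.

Our instances have no isolated nodes, and their costs have the following form. Each pairwise cost is
$0$ or $\Lambda$, where $\Lambda\ge1$ is a parameter; pairs of cost $\Lambda$ are {\em forbidden}. All
unary costs are zero except for one entry $\theta_o(\star)=1$. A {\em state} is a non-empty
arc-consistent 2-CSP on $G$ that contains no forbidden pair.

\begin{definition}\label{def:ref}
An instance of this form is {\em $h$-refutable} if some labeling avoids all forbidden pairs, and there
are sets $P_1,\dots,P_{h-1}$ of node--label pairs such that every state $\calY$ satisfies:
\begin{enumerate}
\item[\rm(R1)] Each $P_g$ contains a pair $(r,s)$ with $s\in\calY_r$, except possibly $P_1$ when
$\calY_o=\{\star\}$.
\item[\rm(R2)] Some $P_g$ contains no pair $(r,s)$ with $\calY_r=\{s\}$.
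\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:solve}
An $h$-refutable instance has optimum $1$. If $\Lambda$ is sufficiently large (depending on the
instance), then $\LP(\calR_h)=1$, and for $h=2$ idealized SAC tightening stops with bound $1$. For every
$\Lambda\ge1$ these bounds are positive.
\end{lemma}

\begin{theorem}\label{th:grid}
Fix $h\ge2$. For every sufficiently large square number $n$ there is an $h$-refutable instance on the
$\sqrt n\times\sqrt n$ grid, with two or three labels per node, such that for every $\Lambda\ge1$ and
every family of clusters $\calA$,
\[
\LP(\calA)>0\quad\Longrightarrow\quad\sum_{\alpha\in\calA}|\alpha|^{2h}=\Omega(n^h).
\]
In particular, $\LP(\calA)>0$ implies $\|\calA\|=\Omega(n^h)$. The constants depend only on $h$.
\end{theorem}

On a grid $\|\calR_h\|=O(n^h)$. Thus, for large $\Lambda$, any improvement of the bound over $0$
requires the same order of size as solving the instance with $\calR_h$. The case $h=2$ is the one that
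concerns SAC.

The exponent $2h$ cannot be lowered. Nested dissection~\cite{Geo73} gives a tree decomposition of the
grid with $O(4^i)$ bags of size $O(2^{-i}\sqrt n)$ at level $i$. These bags form an exact family, and they
satisfy $\sum_\alpha|\alpha|^\beta=O(n^{\beta/2})$ for every fixed $\beta>2$.

\myparagraph{A parity system}
Take $h$ {\em groups} $g=1,\dots,h$ and join every two of them by three parallel {\em links}. Let $D(g)$
be the set of links at $g$. Let $\Sigma_g\subseteq\{0,1\}^{D(g)}$ consist of the vectors of odd weight if
$g=1$, and of even weight otherwise. Each link has two ends, so no assignment of bits to the links
restricts to a member of $\Sigma_g$ for every $g$.

\myparagraph{Points and lines}
For $M\ge2$ let $Z=\{1,\dots,M\}^2$. Order $Z$ row by row in alternating directions, so that consecutive
points are at distance one. Give the pairs $(g,e)$ with $e\in D(g)$ distinct integers
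$\gamma_{ge}\in[0,3h^2)$, and put
\[
\phi_{ge}(z)=z_1+\gamma_{ge}z_2 .
\]
The values of any two of these forms determine $z$.

\myparagraph{The instance $\calI(h,M)$}
Each group $g$ owns two kinds of nodes.
\begin{itemize}
\item A {\em selector} $p_{gz}$ for every $z\in Z$, with labels $\{\pre,\post\}\cup\Sigma_g$. The labels
in $\Sigma_g$ are called {\em active}.
\item A {\em line node} $b_{get}$ for every $e\in D(g)$ and $t\in\phi_{ge}(Z)$. Its labels are the four
subsets of $\{0,1\}$.
\end{itemize}
We remove $\post$ from the first selector of every group, and $\pre$ from the last selector of every
group $g\ge2$. The last selector of group $1$ is the node $o$, and $\star=\pre$. There are three kinds
of edges.
\begin{enumerate}
\item[(E1)] Consecutive selectors of a group are adjacent. The allowed pairs are $(\pre,\pre)$,
$(\pre,\sigma)$, $(\sigma,\post)$ and $(\post,\post)$, where $\sigma$ is any active label.
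\item[(E2)] The selector $p_{gz}$ is adjacent to $b_{get}$ whenever $t=\phi_{ge}(z)$. The forbidden pairs
are $(\sigma,B)$ with $\sigma$ active and $\sigma_e\notin B$.
\item[(E3)] If the link $e$ joins $g$ and $g'$, then every $b_{get}$ is adjacent to every $b_{g'et'}$. A
pair $(B,B')$ is forbidden if some element of $B$ differs from some element of $B'$.
\end{enumerate}
To achieve cost zero, every group must select a point and announce its bits along the lines through that
point. The announcements then clash on some link. There are $M^{2h}$ ways to select the points, and a
relaxation has to rule out each of them.

\begin{lemma}\label{lem:basic}
The instance $\calI(h,M)$ is $h$-refutable. If $\LP(\calA)>0$ for this instance, then
$\sum_{\alpha\in\calA}|\alpha|^{2h}\ge M^{2h}$.
\end{lemma}

To obtain Theorem~\ref{th:grid} we draw each line node along its line, which uses area $O(M^2)$, and
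simulate the result with three-label gadgets.

\section{Dense graphs and many labels}\label{sec:dense}
Next we determine the dependence on $m$ and $L$ in the case $h=2$.

\begin{theorem}\label{th:dense}
Let $n\le m\le n^2$ and $L\ge3$, and put $T=\min\{mn,n^2L^2\}$.
\begin{enumerate}
\item[\rm(a)] For sufficiently large $n$ there is a $2$-refutable instance with at most $n$ nodes, $m$
edges and $L$ labels per node, on which every set of triplets $\calA$ with $\LP(\calA)>0$ has
$\Omega(T)$ members.
\item[\rm(b)] Fix $\delta>0$ and suppose that $m\le n^{2-\delta}$. For sufficiently large $n$ there is
such an instance on which every family $\calA$ of clusters of any arity with $\LP(\calA)>0$ has
$\|\calA\|=\Omega(T)$.
\end{enumerate}
Both parts hold for every $\Lambda\ge1$. The constants are absolute in {\rm(a)} and depend only on
$\delta$ in {\rm(b)}.
\end{theorem}

In particular, with $\lceil\sqrt n\rceil$ labels a dense instance that is solved by idealized SAC
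tightening can require a constant fraction of all $\binom n3$ triplets.

The construction has parameters $q\ge2$ and $\ell\ge1$, an ordered set $Z$ of $N\ge2$ elements, and maps
$\phi_1,\dots,\phi_d:Z\to\{1,\dots,M\}$, where $d=2q-1$. There are two groups joined by $d$ links, and
$\Sigma_1,\Sigma_2$ are the odd and the even vectors in $\{0,1\}^d$. We build the instance as before,
with $\phi_{ge}=\phi_e$ and with two changes.
\begin{itemize}
\item The active labels of group $g$ are the pairs $(i,\sigma)\in\{1,\dots,\ell\}\times\Sigma_g$.
\item The line nodes and their edges (E2) and (E3) come in $\ell^2$ copies, indexed by pairs $(i_1,i_2)$.
The selectors are shared. In copy $(i_1,i_2)$, an edge (E2) of group $g$ forbids $((i,\sigma),B)$ exactly
when $i=i_g$ and $\sigma_e\notin B$.
\end{itemize}
The choice of parameters is given in Appendix~\ref{app:dense}.

\section{Upper bounds and frustrated cycles}\label{sec:upper}
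Let $\CYC$ be the value of the {\em cycle relaxation}. It is the standard relaxation with the additional
requirement that, for every cycle of $G$, the edge distributions along the cycle are marginals of one
joint distribution. This requirement implies the inequalities associated with all frustrated cycles
of~$G$~\cite{SCL12}.

\begin{theorem}\label{th:upper}
Consider an arbitrary instance of~\eqref{eq:f}.
\begin{enumerate}
\item[\rm(a)] For fixed $h\ge2$ and $n>h$, some family of $O((nL)^h)$ clusters with at most $h+1$ nodes
each attains the bound $\LP\bigl(\binom V{h+1}\bigr)$. For $h=2$ it can be chosen to consist of triplets.
\item[\rm(b)] Some set of $O(L(m+n)\sqrt n)$ triplets gives a bound of at least $\CYC$. If $G$ is planar,
then $O(L^2n\log n)$ triplets suffice.
\item[\rm(c)] If $L=2$, the sets in {\rm(b)} attain the bound $\LP\bigl(\binom V3\bigr)$.
\end{enumerate}
These families may depend on the costs.
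\end{theorem}

Part (a) is a direct application of Helly's theorem, and part (c) follows from a theorem of
Barahona~\cite{Bar93}. Combining part (a) with our lower bounds gives the following.

\begin{corollary}\label{cor:sharp}
{\rm(a)} Fix $k\ge3$ and $L\ge3$. The least size of a family $\calA$ with
$\LP(\calA)\ge\LP\bigl(\binom Vk\bigr)$ is $\Theta(n^{k-1})$ in the worst case. This holds both for general
graphs and for square grids.

{\rm(b)} Let $n\le m\le n^2$ and $L\ge3$. Consider the instances with at most $n$ nodes, $m$ edges and $L$
labels per node for which $\calR_2$ is exact. The least cardinality of an exact set of triplets is
$\Theta(\min\{mn,n^2L^2\})$ in the worst case.
\end{corollary}

\myparagraph{Discussion of results}
On three-label grids, the bound of all cycles of the input graph is always available from a relaxation of
nearly linear size, whereas the bound of the SAC triplets can require quadratic size. Pruning rules and
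shorter derivations may still help on practical instances, but they cannot remove this gap in the worst
case.

The lower bounds apply to clusters stored as tables, including long cycles stored through a
triangulation. They do not cover implicitly represented high-order terms, general cutting planes,
semidefinite relaxations, or the superreparameterizations of~\cite{DWG23}. Theorem~\ref{th:upper} asserts
that small families exist, and does not say that a particular tightening rule finds them. We do not know
whether its part~(b) is tight.

\begin{thebibliography}{SMG$^+$08}
\small
\bibitem[ALN16]{ALN16} A.~Atserias, M.~Lauria, and J.~Nordstr\"om.
Narrow proofs may be maximally long. {\em ACM Transactions on Computational Logic}, 17(3), 2016.
\bibitem[Bar93]{Bar93} F.~Barahona.
On cuts and matchings in planar graphs. {\em Mathematical Programming}, 60:53--68, 1993.
\bibitem[Ber14]{Ber14} C.~Berkholz.
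The propagation depth of local consistency. In {\em CP}, 2014.
\bibitem[DB97]{DB97} R.~Debruyne and C.~Bessi\`ere.
Some practicable filtering techniques for the constraint satisfaction problem. In {\em IJCAI}, 1997.
\bibitem[DL97]{DL97} M.~Deza and M.~Laurent.
{\em Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem[DR03]{DR03} S.~Dantchev and S.~Riis.
On relativisation and complexity gap for resolution-based proof systems. In {\em CSL}, 2003.
\bibitem[DWG23]{DWG23} T.~Dlask, T.~Werner, and S.~de Givry.
Super-reparametrizations of weighted CSPs: properties and optimization perspective.
{\em Constraints}, 28, 2023. arXiv:2201.02018.
\bibitem[Geo73]{Geo73} A.~George.
Nested dissection of a regular finite element mesh. {\em SIAM Journal on Numerical Analysis}, 10(2), 1973.
\bibitem[Gri01]{Gri01} D.~Grigoriev.
Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity.
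{\em Theoretical Computer Science}, 259, 2001.
\bibitem[GT56]{GT56} A.~J. Goldman and A.~W. Tucker.
Theory of linear programming. In {\em Linear Inequalities and Related Systems}. Princeton, 1956.
\bibitem[LAK26]{LAK26} A.~Lev-Ran, P.~Arkhipov, and V.~Kolmogorov.
Tighter relaxations for MAP-MRF optimization via Singleton Arc Consistency. arXiv:2605.13392, 2026.
\bibitem[LRT79]{LRT79} R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan.
Generalized nested dissection. {\em SIAM Journal on Numerical Analysis}, 16(2), 1979.
\bibitem[NMN17]{NMN17} V.~H. Nguyen, M.~Minoux, and D.~P. Nguyen.
Reduced-size formulations for metric and cut polyhedra in sparse graphs. {\em Networks}, 69(1):142--150, 2017.
\bibitem[PW15]{PW15} D.~Pr\r{u}\v{s}a and T.~Werner.
Universality of the local marginal polytope. {\em IEEE TPAMI}, 37(4), 2015.
\bibitem[SCL12]{SCL12} D.~Sontag, D.~K. Choe, and Y.~Li.
Efficiently searching for frustrated cycles in MAP inference. In {\em UAI}, 2012.
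\bibitem[SGJ08]{SGJ08} D.~Sontag, A.~Globerson, and T.~Jaakkola.
Clusters and coarse partitions in LP relaxations. In {\em NIPS}, 2008.
\bibitem[SMG$^+$08]{SMG08} D.~Sontag, T.~Meltzer, A.~Globerson, T.~Jaakkola, and Y.~Weiss.
Tightening LP relaxations for MAP using message passing. In {\em UAI}, 2008.
\bibitem[Tse68]{Tse68} G.~S. Tseitin.
On the complexity of derivation in propositional calculus.
In {\em Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.
\bibitem[Wer10]{Wer10} T.~Werner.
Revisiting the linear programming relaxation approach to Gibbs energy minimization and weighted
constraint satisfaction. {\em IEEE TPAMI}, 32(8), 2010.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:grid}}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
A labeling without forbidden pairs is a state whose domains are singletons. By (R1) and (R2) it has
$x_o=\star$, so its cost is $1$. Every other labeling costs at least $\Lambda\ge1$. Hence the optimum is $1$.

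Call a feasible solution {\em spurious} if it gives zero mass to all forbidden pairs and has
$\mu_o(\star)<1$. If a relaxation has value $0$, all its optimal solutions are spurious. There are
finitely many cluster families, and each feasible polytope has finitely many vertices. For large
$\Lambda$, therefore, every vertex with positive mass on a forbidden pair costs more than $1$ and is not
optimal. For such $\Lambda$, all optimal solutions are spurious whenever the value is below $1$. It remains
to prove two claims.

\smallskip\noindent{\em The family $\calR_h$ has no spurious solution.}
Suppose that $\mu$ is one. Let $\pi$ be a labeling of a set $R$ of at most $h-1$ nodes that has positive
probability under $\mu$. Condition the distributions on the sets $R\cup\{u,v\}$, $\{u,v\}\in E$, on the
event $x_R=\pi$. The supports of the resulting node and edge marginals form a state $\calY^\pi$, with
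$\calY^\pi_r=\{\pi_r\}$ for $r\in R$.

Start with the empty $\pi$, for which $\calY^\pi_o\ne\{\star\}$. For $g=1,\dots,h-1$, use (R1) to choose
$(r,s)\in P_g$ with $s\in\calY^\pi_r$, and extend $\pi$ by $x_r=s$. The probability of $\pi$ stays positive.
The final state violates (R2).

\smallskip\noindent{\em If $h=2$ and the optimal solutions are spurious, the current round adds a triplet.}
Let $\mu$ be the optimal solution whose support $\calY$ is tested. This 2-CSP is already arc-consistent.
Its restriction to $G$ is a state with $\calY_o\ne\{\star\}$. By (R1) it contains a label listed in $P_1$,
and by (R2) the test of that label fails.

Consider any failed test $(r,s)$ with deletions $(u_i,v_i,a_i)$, and suppose that all its triplets are
already present. We show by induction on $i$ that $\Pr_\mu[x_r=s,\ x_{v_i}=a_i]=0$. In the distribution on
$\{r,u_i,v_i\}$, split this event according to the label $a$ of $u_i$. If $(a,a_i)\notin\calY_{u_iv_i}$,
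the corresponding part has probability zero because $\calY$ is the support. Otherwise, either $a$ was
deleted earlier and the induction hypothesis applies, or $u_i=r$ and $a\ne s$. This proves the assertion.
Summing it over the labels of the node that became empty gives $\mu_r(s)=0$, contradicting $s\in\calY_r$.

Thus every failed test has a new triplet. The greedy step of Algorithm~1 keeps the first non-empty group,
which contains all triplets of some failed test. This proves the claim. The procedure terminates because
there are finitely many triplets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
{\em Refutability.}
Give every selector of group $1$ the label $\pre$. In each other group, give the first selector the zero
vector and the remaining selectors $\post$. Give every line node the label $\{0\}$. This labeling has no
forbidden pair.

Let $P_g$ consist of the selectors of group $g$ paired with their active labels, and let $\calY$ be a
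state. Suppose that the domain of the last selector of a group contains a label other than $\pre$. By
(E1), a label $\post$ needs an active label or $\post$ at the previous selector. The first selector has no
$\post$, so some selector of the group has an active label in its domain. This applies to every group
$g\ge2$, including $g=h$, and to group $1$ unless $\calY_o=\{\pre\}$. In particular (R1) holds.

Suppose that (R2) fails. Then for each $g<h$ some selector $p_{gz^g}$ has domain $\{\sigma^g\}$ with
$\sigma^g\in\Sigma_g$. Some selector $p_{hz^h}$ also has an active label $\sigma^h$ in its domain. The
parity system is unsatisfiable, so there is a link $e$ joining groups $g<g'$ with
$\sigma^g_e\ne\sigma^{g'}_e$. Put $t=\phi_{ge}(z^g)$ and $t'=\phi_{g'e}(z^{g'})$. By (E2), every label in
the domain of $b_{get}$ contains $\sigma^g_e$, and some label in the domain of $b_{g'et'}$ contains
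$\sigma^{g'}_e$. The latter has no compatible label across the edge (E3), a contradiction.

\smallskip\noindent{\em Lower bound.}
Fix a tuple $(z^1,\dots,z^h)\in Z^h$. Call the selectors $p_{gz^g}$ and the line nodes $b_{get}$ with
$t=\phi_{ge}(z^g)$ {\em marked}. Say that a set of nodes {\em sees} group $g$ if it contains the marked
selector of $g$ or at least two marked line nodes of $g$. A node or an edge sees at most one group. We
claim that if no cluster sees all groups, then $\LP(\calA)=0$.

For an assignment $\rho$ of bits to the links, define $x^\rho$ as follows. The selectors of group $g$
before $z^g$ get $\pre$, those after $z^g$ get $\post$, and the marked selector gets $\rho|_{D(g)}$. A
marked line node of link $e$ gets $\{\rho_e\}$, and all other line nodes get $\varnothing$. These are valid
labels, except at the marked selectors of groups with $\rho|_{D(g)}\notin\Sigma_g$. Every node and edge
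whose labels are valid has cost zero.

Let
\[
U_g=\{\rho\;:\;\rho|_{D(g')}\in\Sigma_{g'}\text{ for all }g'\ne g\}.
\]
Every $\rho\in U_g$ violates the parity condition at $g$. Hence flipping one link between $g$ and $g'$ is a
bijection from $U_g$ to $U_{g'}$. Since $0\in U_1$, all these sets are non-empty.

For each factor $\alpha$ choose a group $g(\alpha)$ that it does not see. Let $\mu_\alpha$ be the
distribution of $x^\rho_\alpha$ for $\rho$ uniform in $U_{g(\alpha)}$. This is well defined because $\alpha$
omits the marked selector of $g(\alpha)$. The cost of $\mu$ is zero.

To check feasibility, take factors $\alpha,\beta$ and put $g=g(\alpha)$, $g'=g(\beta)$. The case $g=g'$ is
immediate. Otherwise, $\alpha\cap\beta$ contains neither of the marked selectors of $g$ and $g'$, and it
contains at most one marked line node of each of these groups. So among the three links between $g$ and
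$g'$ there is one, $e$, with no marked line node in $\alpha\cap\beta$. Flipping $\rho_e$ maps $U_g$
bijectively to $U_{g'}$ and leaves $x^\rho_{\alpha\cap\beta}$ unchanged. The two marginals therefore agree,
which proves the claim.

Consequently, if $\LP(\calA)>0$, then for each of the $M^{2h}$ tuples some cluster sees all groups. A
marked selector determines $z^g$, and so do two marked line nodes of group $g$. Hence a cluster $\alpha$
sees $g$ for at most $|\alpha|+\binom{|\alpha|}2\le|\alpha|^2$ values of $z^g$. It sees all groups for at
most $|\alpha|^{2h}$ tuples, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:grid}]
We convert $\calI=\calI(h,M)$ into a grid instance $\calI'$. All constants may depend on $h$. In
particular, the nodes of $\calI$ have $O(1)$ labels. We write $[\,\cdot\,]$ for the indicator of a condition.

\smallskip\noindent{\em Step 1: regions.}
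Put $\Gamma=3h^2$. A {\em cell} is a closed unit square centered at an integer point of
$[-\Gamma^2M,\Gamma^2M]^2$. Two cells are adjacent if they share a side. The {\em region} of $p_{gz}$
consists of the cell at $z$ and the cell at the successor of $z$, if there is one. The region of $b_{get}$
consists of the cells that meet the real line $\phi_{ge}=t$. Every region is connected.

Let $S_c$ be the set of nodes whose region contains the cell $c$. A cell meets at most $\Gamma+1$ of the
lines of each form $\phi_{ge}$, and it lies in the regions of at most $2h$ selectors. Thus $|S_c|\le C$ for
a constant $C$.

The regions of adjacent nodes share a cell. This is clear for (E1) and (E2). For (E3), the two lines have
different integer coefficients $\gamma$ and right-hand sides in $[1,\Gamma M]$. They therefore meet at a
point with $|z_2|\le\Gamma M$ and $|z_1|\le\Gamma^2M$. We assign every edge of $\calI$ to one cell shared by
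the regions of its ends.

\smallskip\noindent{\em Step 2: three labels.}
We use {\em bits}, with labels $\{0,1\}$, and {\em switches}, with labels $\{0,1,2\}$. An edge imposes an
equation by forbidding the pairs that violate it. A {\em wire} is an edge imposing equality of two bits. A
{\em sum gate} is a switch $y$ joined to three bits by the equations
\[
w_1=[y=1],\qquad w_2=[y=2],\qquad w=[y\ne0].
\]
It expresses the integer equation $w=w_1+w_2$. Longer sums are formed by chaining gates. Given a state, call
a bit {\em alive} if its domain contains $1$. By arc consistency, the two ends of a wire are alive together,
and the output of a sum gate is alive if and only if one of its inputs is.

For every cell $c$, node $v\in S_c$ and label $a\in\calX_v$, create bits $w^c_{va}$ and $\bar w^c_{va}$.
Join them by a {\em negation edge} imposing $\bar w^c_{va}=1-w^c_{va}$. For every edge $\{u,v\}$ of $\calI$
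and every allowed pair $(a,a')$, create a bit $w_{uv,aa'}$ in the cell of this edge. Using wires and sum gates
with their own fresh bits, impose
\begin{align}
\bar w^c_{va}&=\sum_{a'\ne a}w^c_{va'} &&\text{for }v\in S_c,\label{eq:one}\\
w^c_{va}&=w^{c'}_{va} &&\text{for adjacent cells $c,c'$ with }v\in S_c\cap S_{c'},\label{eq:copy}\\
w^c_{ua}=\sum_{a'}w_{uv,aa'},\qquad w^c_{va'}&=\sum_a w_{uv,aa'}
&&\text{for $\{u,v\}$ assigned to $c$.}\label{eq:edge}
\end{align}
No sum is empty, since every node of $\calI$ has at least two labels and every label has an allowed partner
on every incident edge.

A labeling $x$ of $S_c$ without forbidden pairs determines {\em intended labels} of all nodes created for
$c$. We set $w^c_{va}=[x_v=a]$ and $w_{uv,aa'}=[x_u=a,\ x_v=a']$, and evaluate the gates. The intended labels
satisfy all the equations.

\smallskip\noindent{\em Step 3: crossings.}
Draw the gates and negation edges of each cell disjointly inside it, and draw the wires in general position.
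Wires from~\eqref{eq:copy} cross the common side of their two cells once, and we subdivide them by a bit on
either side. All other wires stay inside their cells. This can be done with $O(1)$ nodes and $O(1)$ crossings
per cell, each crossing being between two wires.

After further subdivision, a crossing consists of wires $w=w'$ and $\omega=\omega'$ inside a small disk.
Suppose first that the intended labels of $w$ and $\omega$ are never both $1$. Then we replace the crossing by
a switch $y$ with four edges imposing
\[
w=[y=1],\qquad w'=[y=1],\qquad \omega=[y=2],\qquad \omega'=[y=2].
\]
In the general case we place a sum gate at each of the four ends, expressing
\[
w=\xi_1+\xi_3,\qquad w'=\xi_1+\xi_3,\qquad \omega=\xi_2+\xi_3,\qquad \omega'=\xi_2+\xi_3 .
\]
The intended labels are $\xi_1=w(1-\omega)$, $\xi_2=(1-w)\omega$ and $\xi_3=w\omega$. Join the two copies of
$\xi_1$ by a wire, the two copies of $\xi_2$ by a wire, and the four copies of $\xi_3$ by a plane star of
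wires. The $O(1)$ new crossings involve different $\xi_i$, whose intended labels are never both $1$. We remove
them as in the first case.

In both cases the intended labels extend to the gadget. Moreover, in every state $w$ and $w'$ are alive
together, and so are $\omega$ and $\omega'$. This is the only property of wires in states that we will use.

\smallskip\noindent{\em Step 4: the grid.}
We now have a plane graph with $O(1)$ nodes and edges per cell. Let the edges that cross a side of a cell do so
at equally spaced positions. Up to deformation, only finitely many drawings occur inside a cell. Thickening
these drawings and overlaying a fine grid shows that, for some constant $\kappa$, our graph is a minor of the
grid obtained by replacing each cell with a $\kappa\times\kappa$ block. The connected set of grid nodes that
represents a node lies in the block of its cell.

Give each grid node in such a set the labels of the node it represents, and impose equality along a spanning
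tree of the set. In any state these nodes have equal domains. Put each constraint of the plane graph on one
grid edge between the corresponding sets. All other grid edges have zero costs. All other grid nodes are bits
with intended label $0$.

The grid has side $O(M)$. Given $n$, take the largest $M$ for which it fits into the
$\sqrt n\times\sqrt n$ grid, and pad it with unconstrained bits. Then $M^2=\Theta(n)$. For each node $v$ of
$\calI$ and label $a\in\calX_v$, fix a grid node $w_{va}$ representing one of the bits $w^c_{va}$. Put the
unary cost $1$ on label $1$ of $o'=w_{o\star}$. This completes $\calI'$.

\smallskip\noindent{\em Step 5: refutability.}
A labeling of $\calI$ without forbidden pairs gives one of $\calI'$ through the intended labels. Let $\calY'$
be a state of $\calI'$. Define
\[
\calY_v=\{a: w^c_{va}\text{ is alive}\},\qquad
\calY_{uv}=\{(a,a'): w_{uv,aa'}\text{ is alive}\}.
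\]
The first set does not depend on $c$, by~\eqref{eq:copy} and the connectivity of regions. By~\eqref{eq:edge},
$\calY$ is arc-consistent. The domain of $w^c_{va}$ contains $0$ exactly when $\bar w^c_{va}$ is alive.
By~\eqref{eq:one}, this happens exactly when $\calY_v$ contains a label other than $a$. Thus
\[
\calY'_{w_{va}}=\{[a'=a]\;:\;a'\in\calY_v\}.
\]
In particular $\calY$ is non-empty, so it is a state of $\calI$. The displayed identity transfers (R1) and
(R2) to the sets $P'_g=\{(w_{rs},1):(r,s)\in P_g\}$.

\smallskip\noindent{\em Step 6: the lower bound.}
For a set $\alpha$ of grid nodes, let $S(\alpha)$ be the union of the sets $S_c$ over the cells whose blocks
meet $\alpha$. Then $|S(\alpha)|\le C|\alpha|$. Given clusters $\calA'$ on the grid, let $\calA$ consist of the
non-empty sets $S(\alpha)$, where $\alpha$ ranges over the grid nodes, the grid edges and $\calA'$.

Suppose that $\calI$ has a feasible solution $\mu$ of cost zero for $\calA$. Each $\mu_{S(\alpha)}$ agrees with
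the nodes and edges inside $S(\alpha)$, so it avoids forbidden pairs and the label $\star$ of $o$. Let
$\mu'_\alpha$ be the distribution of the intended labels of $\alpha$ under $\mu_{S(\alpha)}$. (If $S(\alpha)$ is
empty, these labels are constant.) Since $S(\alpha\cap\beta)\subseteq S(\alpha)\cap S(\beta)$, the family $\mu'$
is feasible for $\calA'$. Its cost is zero.

Therefore $\LP(\calA')>0$ on $\calI'$ implies $\LP(\calA)>0$ on $\calI$. The grid has $n$ nodes and fewer than
$2n$ edges, so Lemma~\ref{lem:basic} gives
\[
C^{2h}\Bigl(n+2n\cdot2^{2h}+\sum_{\alpha\in\calA'}|\alpha|^{2h}\Bigr)\ \ge\ M^{2h}=\Omega(n^h).
\]
The first two terms are negligible because $h\ge2$. Finally, $j^{2h}=O(2^j)$, which gives the bound on
$\|\calA'\|$.
\end{proof}

\section{Proof of Theorem~\ref{th:dense}}\label{app:dense}

\noindent{\em Refutability.}
The first part of the proof of Lemma~\ref{lem:basic} applies with two adjustments. In the labeling without
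forbidden pairs, the first selector of group $2$ gets the label $(1,\mathbf 0)$. In the proof of (R2), if the
two active labels are $(i_1,\sigma^1)$ and $(i_2,\sigma^2)$, we use the line nodes of copy $(i_1,i_2)$.

\smallskip\noindent{\em Solutions of cost zero.}
Fix one of the $N^2\ell^2$ tuples $(z^1,z^2,i_1,i_2)$. Mark the two selectors $p_{gz^g}$. In copy $(i_1,i_2)$
only, mark the line nodes $b_{get}$ with $t=\phi_e(z^g)$. A set {\em sees} group $g$ if it contains the marked
selector of $g$ or at least $q$ marked line nodes of $g$. A factor is {\em critical} if it sees both groups and
contains a marked line node. Nodes and edges see at most one group. We claim that $\LP(\calA)=0$ if no cluster
is critical.

For $\rho\in\{0,1\}^d$ define $x^\rho$ on the selectors and on copy $(i_1,i_2)$ as in Lemma~\ref{lem:basic},
with label $(i_g,\rho)$ at the marked selector of $g$. In any other copy $(j_1,j_2)$, give all line nodes of
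group $g$ the label $\{0,1\}$ if $j_g=i_g$, and $\varnothing$ otherwise. This satisfies (E2). It also satisfies
(E3), because at least one of the two groups gets $\varnothing$. Only the labels of marked nodes depend on $\rho$.

If a factor does not see both groups, choose a group $g$ that it does not see and take $\rho$ uniform in $U_g$,
where $U_1=\Sigma_2$ and $U_2=\Sigma_1$. Consider two such factors with different choices of $g$. Their
intersection contains no marked selector and at most $2(q-1)<d$ marked line nodes. Flipping a link with no
marked line node in the intersection shows that their marginals agree.

If a factor sees both groups, it is not critical, so its marked nodes are exactly the two selectors. Label them
independently and uniformly from $\{i_1\}\times\Sigma_1$ and $\{i_2\}\times\Sigma_2$, and give the unmarked nodes
their constant labels. Two factors of this kind agree. Such a factor shares with a factor of the previous kind
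at most one marked node. That node is the selector of some group $g$, and it is uniform on
$\{i_g\}\times\Sigma_g$ in both factors. We have obtained a feasible solution of cost zero, proving the claim.

\smallskip\noindent{\em Counting for part {\rm(a)}.}
Take $q=3$, $M=1$ and $N=\lfloor n/4\rfloor$. A triplet that sees a group through three line nodes cannot see
the other group. A critical triplet therefore consists of both marked selectors and one marked line node, and
it determines the whole tuple. Thus a positive bound needs at least $N^2\ell^2$ triplets.

\smallskip\noindent{\em Counting for part {\rm(b)}.}
Take $q=\max\{2,\lceil1/\delta\rceil\}$. Let $M$ be the largest prime with $M^q\le n/4$, and put $N=M^q$. By
Bertrand's postulate $N=\Omega(n)$, and $M\ge d$ for large $n$. Let $Z$ be the set of polynomials of degree less
than $q$ over $\mathbb F_M$. Let $\phi_1,\dots,\phi_d$ be the evaluations at $d$ distinct field elements. Any $q$
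of these values determine the polynomial.

For a critical cluster $\alpha$, each $z^g$ is determined by one selector or by $q$ line nodes of $\alpha$, which
leaves at most $|\alpha|^q$ possibilities. The pair $(i_1,i_2)$ is determined by one line node of $\alpha$. Hence
$\alpha$ is critical for at most $|\alpha|^{2q+1}=O(2^{|\alpha|})$ tuples. A positive bound therefore needs
$\|\calA\|=\Omega(N^2\ell^2)$.

\smallskip\noindent{\em The choice of $\ell$.}
Put $Q=\min\{m/n,L^2\}$, so that $T=n^2Q$, and let $\ell=\lfloor2^{-d}\sqrt Q\rfloor$. In both parts $QM\le n$ and
$M^2\le N\le n/4$. If $\ell\ge1$, the numbers of nodes, edges and labels per node are at most
\[
2N+2d\ell^2M\le n,\qquad
2N+2dN\ell^2+d\ell^2M^2\le(3d+2)N\ell^2\le m,\qquad
2+2^{d-1}\ell\le L,
\]
respectively, and $N^2\ell^2=\Omega(T)$. If $\ell=0$, then $Q<4^d$ and $T=O(n^2)$. In that case we use
Theorem~\ref{th:grid} with $h=2$ on the largest square grid with at most $n/2$ nodes. This grid has at most
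$n\le m$ edges. \qed

\section{Proofs from Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We use two standard facts. First, let $K,K_1,\dots,K_p$ be polytopes in $\mathbb R^D$ with a common point, and
let $\nu$ be the minimum of a linear function $F$ on their intersection. Then the minimum is still $\nu$ when we
keep $K$ and a suitable choice of at most $D+1$ of the $K_i$. Indeed, the convex sets $K\cap K_i\cap\{F<\nu\}$ have
empty intersection, so by Helly's theorem at most $D+1$ of them already do.

Second, the triangles of a triangulated cycle form a junction tree. Consistent distributions on them are
therefore marginals of one distribution on the cycle. In particular, $\LP\bigl(\binom V3\bigr)\ge\CYC$.

\smallskip\noindent(a)
Let $K$ be the polytope of consistent distributions on all sets of at most $h$ nodes, so that $D=O((nL)^h)$.
For $|\alpha|=h+1$, let $K_\alpha\subseteq K$ require that the distributions on the proper subsets of $\alpha$
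extend to $\alpha$. Two distinct sets of $h+1$ nodes share at most $h$ nodes, so minimizing over the intersection
of all $K_\alpha$ gives $\LP\bigl(\binom V{h+1}\bigr)$. Keep at most $D+1$ of the sets $\alpha$, together with all
sets of at most $h$ nodes.

For $h=2$ the additional pairs can be dropped. A pair inside a retained triplet gets its distribution from that
triplet. Any other pair outside $E$ can be given the product of its node distributions.

\smallskip\noindent(b)
Apply the first fact to the standard relaxation on $G$, with one constraint set for each cycle. We obtain at most
$p=nL+mL^2+1$ cycles whose constraints give the bound $\CYC$. It suffices to find triplets that contain a
triangulation of each of these cycles.

We may assume $m\ge1$. Put $\tau=\sqrt{mp/n}$. While some node $r$ lies on more than $\tau$ of the remaining cycles,
add all triplets $\{r,u,v\}$ with $\{u,v\}\in E$ and remove the cycles through $r$. The added triplets contain a
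fan triangulation of every removed cycle. There are at most $p/\tau$ such steps. The remaining cycles have total
length at most $n\tau$, and we triangulate them separately. The number of triplets is at most
\[
mp/\tau+n\tau=2\sqrt{nmp}=O(L(m+n)\sqrt n).
\]

Now let $G$ be planar. By~\cite{LRT79}, $G$ has an elimination order with fill-in $O(n\log n)$. Equivalently, it is
a spanning subgraph of a chordal graph $H$ with $O(n\log n)$ edges. Splitting along chords triangulates every
cycle of $G$ by triangles of $H$. These triangles therefore give a bound of at least $\CYC$. Apply the first fact
to the standard relaxation on $H$, with one constraint set for each triangle and $D=O(L^2n\log n)$. Then drop
the additional pairs as in~(a).

\smallskip\noindent(c)
It suffices to show that $\LP\bigl(\binom V3\bigr)\le\CYC$ when all labels lie in $\{0,1\}$. The {\em metric
polytope} on a finite set is defined by $y_{uv}\le y_{uw}+y_{wv}$ and $y_{uv}+y_{uw}+y_{vw}\le2$ for all distinct
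$u,v,w$. Barahona's theorem (\cite{Bar93}; see also~\cite[Section~27.3]{DL97}) describes its projection onto the
edges of a graph. The projection consists of the vectors with entries in $[0,1]$ that satisfy
\[
\sum_{e\in W'}y_e-\sum_{e\in W\setminus W'}y_e\le|W'|-1
\]
for every cycle $W$ and every subset $W'\subseteq W$ of odd cardinality.

Let $\mu$ be feasible for the cycle relaxation. Add a node $v_0$ adjacent to all nodes, with the constant label
$0$, and put $y_{uv}=\Pr_\mu[x_u\ne x_v]$ on the edges of the enlarged graph. Every cycle of this graph has a
joint distribution with the given edge marginals. For cycles of $G$ this is assumed. For cycles through $v_0$ it
holds because the rest of the cycle is a path. A labeling cuts an even number of edges of a cycle, so $y$
satisfies the displayed inequalities. It thus extends to the metric polytope on $V\cup\{v_0\}$.

On four points the metric polytope equals the convex hull of the cut vectors~\cite{DL97}. Applying this to $v_0$
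and a triplet gives a distribution on the triplet with the prescribed values of $y$. The distribution of two
binary variables $x_u,x_v$ is determined by $y_{v_0u}$, $y_{v_0v}$ and $y_{uv}$. The triplet distributions
therefore agree with each other and with $\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
(a) Put $h=k-1$. The upper bound is Theorem~\ref{th:upper}(a). For the instance of Theorem~\ref{th:grid},
Lemma~\ref{lem:solve} gives $\LP\bigl(\binom Vk\bigr)\ge\LP(\calR_h)>0$. Any family that matches this bound
therefore has size $\Omega(n^{k-1})$.

(b) If $\calR_2$ is exact, then so are its at most $mn$ triplets, and so are the $O(n^2L^2)$ triplets from
Theorem~\ref{th:upper}(a). For the lower bound, take the instance of Theorem~\ref{th:dense}(a) with $\Lambda$ large
enough for Lemma~\ref{lem:solve}.
\end{proof}

\end{document}
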